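# Dimension-Free Minimax Recovery of Tree-Guided Feature Aggregations in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the covariates of a regression are the leaves of a known tree, one would like to learn which subtree sums the response depends on. Manage, Wang and Wells (2026) showed that this target aggregation set can be selected consistently. Their theorem requires a fixed tree, pilot estimates of all partial derivatives, a density-type lower bound on the design, and the global minimizer of a non-convex criterion. We remove these four requirements and determine how weak the signal may be. For a target with $s$ nodes and Hölder smoothness $\beta\ge1$, a polynomial-time procedure recovers the target exactly once the separation exceeds a multiple of
$$\max\big\{(\sqrt{\log n}/n)^{4\beta/(4\beta+s)},\ n^{-2\beta/s}\big\}.$$
The guarantee holds for every tree, every number of leaves, and every norm-bounded or compositional design. Neither $s$ nor the separation has to be known. The rate is minimax optimal up to a constant when $s\le4\beta$, and up to a logarithmic factor when $s>4\beta$. For norm-bounded designs with no restriction on $s$, the optimal separation has order $\log\log n/\log n$.

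## 1 Introduction

Covariates often come with a hierarchy. Bacterial species are grouped into genera and families, and brain voxels into regions. A response may depend on one part of the hierarchy through a single total and on another part through individual measurements. Finding the right totals makes a model easier to interpret. In nonparametric regression it also reduces the dimension of the function to be estimated.

Manage, Wang and Wells [MWW26] formalized this task through a target aggregation set $\mathcal I^\star$. They proposed KR-TEXAS, a Nadaraya–Watson estimator with an adaptively weighted penalty on its inverse bandwidths. Their Theorem 1 gives $P(\hat{\mathcal I}=\mathcal I^\star)\to1$ for a fixed tree and a fixed gap $\delta$ between the prediction error of the target and that of insufficient models. It gives no sample size, and the case where the number of leaves $p$ exceeds $n$ is left open.

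### 1.1 Contribution

We reach the conclusion of that theorem with a different estimator, and strengthen it in four ways.

1. **Weaker assumptions.** We need no pilot estimator and no density condition. The errors may be heteroskedastic and unbounded. Separation is required only from non-overlapping aggregations that are no larger than the target.
2. **No dependence on the dimension.** Under the norm bound on the covariates already imposed in [MWW26], or for compositional covariates, our finite-sample guarantee involves neither $p$ nor the shape of the tree.
3. **Polynomial time.** The estimator is computed exactly, in time linear in the size of the tree and polynomial in $n$. The degree of the polynomial does not depend on $|\mathcal I^\star|$.
4. **Optimal separation.** The gap $\delta$ may shrink at the rate in the abstract. We prove a lower bound that matches up to a constant for $s\le4\beta$, and up to a factor $(\log n)^{16\beta/s}$ for $s>4\beta$.

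### 1.2 Previous work

Tree-guided aggregation was studied for linear models by Yan and Bien [YB21], among others. The closest nonlinear result is that of [MWW26].

For ordinary variable selection, Comminges and Dalalyan [CD12] obtained the separation rate $(\log(p/s)/n^2)^{2/(4+s)}\vee s\log(p/s)/n$ in Gaussian white noise with Sobolev smoothness one. Their extension to regression uses the design density. The exponent $4\beta/(4\beta+s)$ is familiar from signal detection [IS03]. We show that it is attainable for tree aggregation under an arbitrary unknown design if and only if $s\le4\beta$.

We compare models through their residual variances, as in [DGLW18]. Our quadratic forms descend from difference-based variance estimators [HKT90, MBWF05]. The rate $n^{-2\beta/s}$ occurs in variance estimation on a fixed grid [WBCL08, CLW09]. Faster rates for a constant variance are possible under regularity conditions on a random design [SGWH20, AL26, DMRW26]. These papers estimate a variance, which cannot be done more accurately than $n^{-1/2}$. We need only differences between models, in which that error cancels.

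Several of our tools have precedents. Controlling the diagonal of a quadratic form to handle heteroskedasticity appears in [KSS20], and multilevel vanishing moments on scattered points appear in [HM22]. Our screening step combines variance screening [JL09] with the Haar decomposition of a tree [GNC10]. The lower bounds use random sign priors [IS03], moment matching [LNS99] and the generalized jackknife [SGO71, JH20].

Section 2 presents the model and the estimator, Section 3 states the guarantees, and Section 4 lists open questions. The proofs are in the appendices.

## 2 Methodology

### 2.1 Model

We observe $2n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where $n\ge3$ and
$$Y=m(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0 .$$
The coordinates of $X$ are the leaves of a known rooted tree with $T$ nodes. Every internal node has at least two children. We identify a node $v$ with the set of leaves below it, and write $|v|$ for the size of that set, $1_v$ for its indicator vector, and $\mathrm{ch}(v)$ for the children of $v$. An *antichain* is a set of pairwise disjoint nodes. For vectors, $|\cdot|$ is the Euclidean norm.

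The aggregated feature at $v$ is $\tilde X_v=\langle 1_v,X\rangle$. We treat two settings:

- **(E)** $|X|\le1$, and $Z_v=\tilde X_v/\sqrt{|v|}$.
- **(C)** $X\ge0$ with $\sum_jX_j\le1$, and $Z_v=\tilde X_v$.

Setting (E) is that of [MWW26], after rescaling. Setting (C) covers relative abundances. In both, $Z_{\mathcal I}=(Z_v)_{v\in\mathcal I}$ satisfies $|Z_{\mathcal I}|\le1$ for every antichain $\mathcal I$. The excess prediction error of a set of nodes is
$$\Delta(\mathcal I)=\mathbb E\,\mathrm{var}\big(m(X)\mid Z_{\mathcal I}\big).$$

In [MWW26], $\mathcal I^\star$ consists of the maximal nodes $v$ for which the functions $\partial_jm$, $j\in v$, coincide and are not identically zero. We allow the root to be such a node. We work with a description that needs no derivatives: $\mathcal I^\star$ is the smallest antichain with $\Delta(\mathcal I^\star)=0$. Proposition 1 shows that the two descriptions agree under the assumptions of [MWW26].

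### 2.2 Estimator: tree-screened differences

Fix $\beta\ge1$. For $k\ge0$ let
$$\rho_k=\max\Big\{\Big(\frac{\sqrt{\log n}}{n}\Big)^{4\beta/(4\beta+k)},\ n^{-2\beta/k},\ \frac{\log n}{n}\Big\},\tag{2.1}$$
where the middle term is zero for $k=0$. The sequence $\rho_k$ is nondecreasing and at most one.

The last $n$ covariate vectors are used to form a list $\mathcal C$ of antichains. The first $n$ are used to form an $n\times n$ matrix $H_{\mathcal I}$ for each $\mathcal I\in\mathcal C$. With $\mathbf Y=(Y_1,\dots,Y_n)$ and a constant $\kappa>0$, the estimator is
$$\hat{\mathcal I}\in\operatorname*{arg\,min}_{\mathcal I\in\mathcal C}\Big\{\frac1n\mathbf Y^\top H_{\mathcal I}\mathbf Y+\kappa\,|\mathcal I|\,(|\mathcal I|+1)^{3\beta}\rho_{|\mathcal I|}\Big\}.\tag{2.2}$$

#### 2.2.1 Construction of the candidate list

A node can belong to a well-separated target only if none of its children can stand in for it. We measure this by a score $S_v$. Let $\hat{\mathbb E}$ denote the average over the last $n$ observations, and set
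$$\text{(E):}\quad S_v=\hat{\mathbb E}\psi_v,\qquad \psi_v=\begin{cases}\sum_{u\in\mathrm{ch}(v)}Z_u^2-Z_v^2,&v\text{ internal},\\ Z_v^2,&v\text{ a leaf};\end{cases}$$
$$\text{(C):}\quad S_v=\hat{\mathbb E}Z_v-\max_{u\in\mathrm{ch}(v)}\hat{\mathbb E}Z_u .$$
The maximum is zero at a leaf. The list $\mathcal C$ consists of all antichains $\mathcal I$ such that $S_v\ge\rho_{|\mathcal I|}$ for every $v\in\mathcal I$. It contains the empty set.

#### 2.2.2 Construction of the difference matrices

Let $|\mathcal I|=k$ and $z_i=Z_{i,\mathcal I}$ for $i\le n$. The *cells of level $j$* are the $2^{kj}$ cubes in the $j$th dyadic partition of $[-1,1]^k$. Put
$$J=\Big\lfloor\frac{\log_2(1/\rho_k)}{2\beta}\Big\rfloor,\qquad \ell=\lceil\beta\rceil-1,\qquad Q=\binom{k+\ell}{\ell}\le(k+1)^\beta .$$
Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that agree, on each cell of level $J$, with a polynomial in $z_i$ of degree at most $\ell$.

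The residual matrix $\mathrm{Id}-\Pi$ gives little weight to points of high leverage. Under an arbitrary design, those points may carry all the evidence against a model. Algorithm 1 restores the missing weight using local contrasts that annihilate polynomials.

> **Algorithm 1.** Start with $R=0$ and $r_i=\Pi_{ii}$ for $i\le n$.
>
> 1. For $j=J,J-1,\dots,0$, and for each cell of level $j$, repeat the following while the cell contains at least $Q+1$ indices with $r_i>0$.
>    - Choose $Q+1$ such indices and a nonzero vector $a$ supported on them, with $\sum_ia_iq(z_i)=0$ for all polynomials $q$ of degree at most $\ell$.
>    - Scale $a$ so that $a_i^2\le r_i$ for all $i$, with equality at one of the chosen indices.
>    - Replace $R$ by $R+aa^\top$ and each $r_i$ by $r_i-a_i^2$.
> 2. Add $\mathrm{diag}(r_1,\dots,r_n)$ to $R$, and return $H_{\mathcal I}=\mathrm{Id}-\Pi+R$.

The vector $a$ exists because it solves $Q$ homogeneous equations in $Q+1$ unknowns. All choices follow a fixed rule, so $H_{\mathcal I}$ depends only on $z_1,\dots,z_n$.

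#### 2.2.3 Practical concerns

Computing all scores takes $O(nT)$ operations. By Lemma 1 below, at most $e^2n^{2\beta}$ sets need to be enumerated. A candidate of size $k\ge1$ has $k\le2/\rho_k\le2n^{2\beta/k}$, so $k\le\max(\log_2n,\,2\cdot4^\beta)$. Each update in Algorithm 1 sets some $r_i$ to zero, so there are at most $n$ updates. The total cost is therefore
$$O\big(nT+n^{2\beta+1}(\log n)^{C}\big)$$
arithmetic operations, where $C$ and the implied constant depend only on $\beta$.

## 3 Theoretical guarantees

The first two assumptions concern boundedness and smoothness. The law of $X$ may be discrete or singular, and its coordinates may be arbitrarily dependent.

**Assumption 1.** Setting (E) or (C) holds, $|m|\le1$, and $\mathbb E(e^{t\varepsilon}\mid X)\le e^{t^2/2}$ for all real $t$.

**Assumption 2.** There is an antichain $\mathcal I^\star$ of size $s$ with $m(X)=g(Z_{\mathcal I^\star})$. The function $g$ is $L$-Lipschitz on a set $\mathcal D$ containing the support of $Z_{\mathcal I^\star}$. For each $z\in\mathcal D$ there is a polynomial $q_z$ of degree at most $\lceil\beta\rceil-1$ such that $|g(z')-q_z(z')|\le L|z'-z|^\beta$ for all $z'\in\mathcal D$.

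The third assumption fixes the signal strength. It also makes $\mathcal I^\star$ unique.

**Assumption 3.** Every antichain $\mathcal I\ne\mathcal I^\star$ with $|\mathcal I|\le s$ has $\Delta(\mathcal I)\ge\delta$, where $\delta>0$.

Assumption 4 of [MWW26] is, up to strictness of the inequality, the following condition. We call it *full separation*:
$$\Delta(\mathcal I)\ge\delta\quad\text{whenever}\quad\mathrm{span}\{1_u:u\in\mathcal I\}\not\supseteq\{1_v:v\in\mathcal I^\star\}.\tag{3.1}$$
Here $\mathcal I$ ranges over all sets of nodes. The bounds on $X$ and $Y$ in [MWW26] give our Assumption 1 after rescaling. The next result compares the remaining assumptions.

**Proposition 1.** *In setting (E), let $X$ take values in $\mathcal X$, which is the unit ball or a cube $[a,b]^p$ inside it. Let $m$ be Hölder of order $\beta>1$ on $\mathcal X$, and define $\mathcal I^\star$ through derivatives as in Section 2.1. Then:*

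1. *Assumption 2 holds for some $L$.*
2. *Full separation implies Assumption 3.*
3. *If $X$ has a positive density on $\mathcal X$, then Assumption 3 holds for some $\delta>0$.*

Assumption 3 is strictly weaker than (3.1). For example, take three leaves under a root, a positive density, and $m$ proportional to $x_1+x_2$. The set consisting of the root and leaf 3 violates (3.1) for every $\delta>0$.

Screening leaves a short list that contains the target, however large the tree is.

**Lemma 1.** *In either setting, at most $2/\tau$ nodes have $S_v\ge\tau$, for every $\tau>0$. Consequently $|\mathcal C|\le e^2n^{2\beta}$. Under Assumptions 1–3 we have $s\le L^2/\delta$. If in addition $\delta\ge64L^2\rho_s$, then $P(\mathcal I^\star\notin\mathcal C)\le1/(2n)$.*

**Theorem 1.** *There is a constant $\kappa_0$, depending only on $\beta$ and $L$, with the following property. Suppose that Assumptions 1–3 hold, that $\kappa\ge\kappa_0$, and that*
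$$\delta\ge5\kappa(s+1)^{3\beta+1}\rho_s.\tag{3.2}$$
*Then, for every tree and every $n\ge3$, the estimator (2.2) satisfies*
$$P(\hat{\mathcal I}=\mathcal I^\star)\ge1-1/n .$$

For a fixed distribution, (3.2) holds for all large $n$. This gives the consistency of [MWW26, Theorem 1] without a pilot or a density condition. If only consistency is wanted, the choice $\beta=1$, $\kappa=\log n$ requires no knowledge of the distribution.

Refitting needs no further data. If $\hat m_{\mathcal I}$ is any estimator bounded by one that is fitted on $Z_{\mathcal I}$, then the squared $L^2$ risk of $\hat m_{\hat{\mathcal I}}$ exceeds that of the oracle $\hat m_{\mathcal I^\star}$ by at most $4/n$.

Since $s\le L^2/\delta$ automatically, sparsity need not be assumed at all.

**Corollary 1.** *Fix $\kappa\ge\kappa_0$. There is $n_0=n_0(\beta,L,\kappa)$ such that, for $n\ge n_0$, Assumptions 1–3 with $\delta\ge3L^2\log\log n/\log n$ imply $P(\hat{\mathcal I}=\mathcal I^\star)\ge1-1/n$, whatever the values of $p$, $T$ and $s$.*

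Our lower bounds hold even with independent Gaussian errors and full separation. Let $\mathcal P(\delta)$ be the class of trees and distributions that satisfy Assumptions 1 and 2 and condition (3.1), with $\varepsilon\sim N(0,1)$ independent of $X$.

**Theorem 2.** *Fix $\beta\ge1$ and $L>0$. In each case below there is $c>0$ such that, for all large $n$, every estimator has $P(\hat{\mathcal I}\ne\mathcal I^\star)\ge1/3$ for some member of $\mathcal P(\delta)$ of the stated kind.*

- *(a) Either setting, a fixed target size $1\le s\le4\beta$, and $\delta=c\,(\sqrt{\log n}/n)^{4\beta/(4\beta+s)}$.*
- *(b) Either setting, a fixed target size $s>4\beta$, and $\delta=c\,(n\log^8n)^{-2\beta/s}$.*
- *(c) Setting (E), an unrestricted target size, and $\delta=c\log\log n/\log n$.*

Part (a) matches Theorem 1 including the logarithm, and holds even when the design distribution is known. Part (b) shows that the exponent changes at $s=4\beta$. It needs only $s+1$ leaves and the single question of whether two siblings should be merged. Part (c) matches Corollary 1.

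**Remark.** The norm constraints in (E) and (C) matter only for screening. Suppose instead that the $Z_v$ are arbitrary fixed rescalings of the $\tilde X_v$ with $|Z_v|\le1$, and that a bound $s\le\bar s$ is known. Let $\mathcal C$ contain all antichains of size at most $\bar s$, and suppose $\Lambda=\log n+\bar s\log(T+1)\le n$. Then Theorem 1 holds with $\Lambda$ in place of $\log n$ in (2.1), by the same substitution in Appendix A.3. The running time then grows like $T^{\bar s}$.

## 4 Discussion

The target aggregation set can be found without estimating derivatives, at a statistical cost that does not grow with the tree. For fixed $s\ge1$, selection succeeds at separations polynomially smaller than $n^{-2\beta/(2\beta+s)}$, the minimax squared error for estimating $m$ when the target is known.

Three questions remain. We have not determined the exact power of the logarithm for $s>4\beta$. The designs in Theorem 2(b) are partly atomic, so faster rates may be possible in that regime under density bounds. Finally, attaining the optimal rate uses knowledge of $\beta$ and a bound on $L$. Our results are theoretical, and a practical calibration of $\kappa$ would need separate study.

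## Appendix A: Proofs of Model Selection Consistency

In this appendix $C$ depends only on $\beta$ and $L$. We use Chernoff's bound in the following form: an average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$ is below $\mu/2$ with probability at most $e^{-n\mu/8}$.

### A.1 Proof of Proposition 1

Maximal nodes form an antichain, and every leaf $j$ with $\partial_jm\not\equiv0$ lies in one of them.

(1) Let $x'$ be obtained from $x\in\mathcal X$ by averaging the coordinates within each $v\in\mathcal I^\star$, and setting the other coordinates to those of the center of $\mathcal X$. Then $x'\in\mathcal X$, and $x-x'$ is orthogonal to $\nabla m$ everywhere. Hence $m(x)=m(x')$. The point $x'$ is an isometric affine image of $z_{\mathcal I^\star}$, so $g$ is a restriction of $m$. Taylor's theorem gives Assumption 2.

(2) Let $\mathcal I$ be an antichain with $|\mathcal I|\le s$ whose indicators span those of $\mathcal I^\star$. By dimension, the two spans are equal. A span of indicators of disjoint sets determines those sets, so $\mathcal I=\mathcal I^\star$. Thus (3.1) applies to every antichain in Assumption 3.

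(3) Let $\mathcal I$ be an antichain with $|\mathcal I|\le s$ and $\Delta(\mathcal I)=0$. Then $m$ equals a function of $z_{\mathcal I}$ almost everywhere. By continuity, $m$ is constant along every direction orthogonal to $\{1_u:u\in\mathcal I\}$. So its partial derivatives coincide within each $u\in\mathcal I$ and vanish outside these nodes. By maximality, each $v\in\mathcal I^\star$ is a union of nodes of $\mathcal I$. Since $|\mathcal I|\le s$, this forces $\mathcal I=\mathcal I^\star$. There are finitely many antichains, so the claim follows. ∎

### A.2 Proof of Lemma 1

**Counting in setting (E).** Write $\bar X_v=\tilde X_v/|v|$. For an internal node,
$$\psi_v=\sum_{u\in\mathrm{ch}(v)}|u|(\bar X_u-\bar X_v)^2\ge0.\tag{A.1}$$
The sum of $\psi_v$ over internal nodes telescopes to $|X|^2-Z_{\rm root}^2$, and the sum over leaves is $|X|^2$. Hence $\psi_v\in[0,1]$ and $\sum_vS_v\le2$, which gives the count.

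**Counting in setting (C).** Put $\hat\mu_v=\hat{\mathbb E}Z_v$, and call $v$ marked if $S_v\ge\tau$. We show by induction that if the subtree rooted at $v$ has a marked node, then it has at most $2\hat\mu_v/\tau-1$ of them. Let $r$ be the number of children whose subtrees have a marked node.

- If $r=0$, only $v$ is marked, and $\hat\mu_v\ge\tau$.
- If $r=1$, let $u$ be that child. Either $v$ is unmarked or $\hat\mu_v\ge\hat\mu_u+\tau$, and the bound follows in both cases.
- If $r\ge2$, the count is at most $1+2\hat\mu_v/\tau-r$.

At the root, $\hat\mu_v\le1$.

In both settings, $\rho_k^{-k}\le n^{2\beta}$ now gives
$$|\mathcal C|\le\sum_{k\ge0}\frac{(2/\rho_k)^k}{k!}\le e^2n^{2\beta}.$$

**The target is retained.** Extend $g$ to an $L$-Lipschitz function on $\mathbb R^s$, and fix $v\in\mathcal I^\star$. Deleting $v$, or replacing it by a child $u$, gives an antichain covered by Assumption 3. Predict $m(X)$ from that antichain by evaluating $g$ with $0$, respectively $tZ_u$, in place of $Z_v$. This shows that
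$$\mathbb EZ_v^2\ge\delta/L^2,\qquad \mathbb E(Z_v-tZ_u)^2\ge\delta/L^2\quad(u\in\mathrm{ch}(v),\ t\in\mathbb R).\tag{A.2}$$
Summing the first inequality over $\mathcal I^\star$ gives $s\le L^2/\delta$.

In setting (E), take $t=\sqrt{|v|/|u|}$, so that $Z_v-tZ_u=\sqrt{|v|}(\bar X_v-\bar X_u)$. Average (A.2) over the children with weights $|u|/|v|$. By (A.1), $\mathbb E\psi_v\ge\delta/L^2$. For a leaf, this is the first inequality in (A.2).

In setting (C), a leaf has $\mathbb EZ_v\ge\delta/L^2$. For an internal node take $t=1$. Since $0\le Z_v-Z_u\le1$, we get $\mathbb EZ_v-\max_u\mathbb EZ_u\ge\delta/L^2$. Split the children into two groups whose total means differ by at most $\max_u\mathbb EZ_u$, by adding each child to the currently lighter group. Each group then has total mean at least $\delta/(2L^2)$. The score $S_v$ is at least the smaller of the two empirical group totals.

In every case, Chernoff's bound gives
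$$P\big(S_v<\delta/(4L^2)\big)\le2e^{-n\delta/(16L^2)}.$$
If $\delta\ge64L^2\rho_s$, then $\delta/(4L^2)\ge\rho_s$, the right side is at most $2n^{-4}$, and $s\le n$. A union bound finishes the proof. ∎

### A.3 Proof of Theorem 1

We need two auxiliary lemmas. Fix an antichain of size $k$, and write $H=H_{\mathcal I}$ and $d=2^{kJ}$. The definitions of $J$ and $\rho_k$ give
$$d\le\rho_k^{-k/(2\beta)}\le n,\qquad\sqrt{d\log n}\le n\rho_k,\qquad4^{-\beta J}\le4^\beta\rho_k.\tag{A.3}$$

**Lemma 2.** *For any points $z_1,\dots,z_n\in[-1,1]^k$, the matrix $H$ is positive semidefinite, has unit diagonal, and satisfies*
$$\|H\|_{\rm op}\le Q+2,\qquad\|H-\mathrm{Id}\|_F^2\le(Q+2)Qd.$$
*Suppose also that the $z_i$ lie in $\mathcal D$, that $g$ has the polynomial approximation property of Assumption 2, and that $|g(z_i)|\le1$. Then $\mathbf g=(g(z_i))_{i\le n}$ satisfies*
$$\mathbf g^\top H\mathbf g\le C(k+1)^{3\beta}n\rho_k .$$

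*Proof.* Both $\mathrm{Id}-\Pi$ and $R$ are positive semidefinite, and $R_{ii}=\Pi_{ii}$ by construction. Each vector $a$ has at most $Q+1$ nonzero entries. By Cauchy–Schwarz,
$$x^\top Rx\le(Q+1)\sum_iR_{ii}x_i^2\le(Q+1)|x|^2 .$$
Also $\mathrm{tr}\,R=\mathrm{tr}\,\Pi\le Qd$. Since $\mathrm{tr}(R\Pi)\ge0$,
$$\|R-\Pi\|_F^2\le\|R\|_F^2+\|\Pi\|_F^2\le(Q+1)Qd+Qd.$$

For the last claim, first let $k\ge1$. On the design points of a cell of level $j$, the function $g$ is within $\gamma_j=L(2\sqrt k)^\beta2^{-\beta j}$ of a polynomial of degree at most $\ell$. Hence
$$\mathbf g^\top(\mathrm{Id}-\Pi)\mathbf g\le n\gamma_J^2\le Ck^\beta n\rho_k .$$
A vector $a$ used at level $j$ annihilates that polynomial, so $(a^\top\mathbf g)^2\le(Q+1)|a|^2\gamma_j^2$.

The sum of $|a|^2$ over level $J$ is at most $Qd$. When a level $j<J$ begins, each cell of level $j+1$ has at most $Q$ indices with $r_i>0$, and each $r_i\le1$. So the sum of $|a|^2$ over level $j$ is at most $Q2^{k(j+1)}$. The final diagonal matrix has trace at most $Q$. Therefore
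$$\mathbf g^\top R\mathbf g\le Ck^\beta Q^2\sum_{j=0}^J2^{(k-2\beta)j}+Q .$$
If $k\le4\beta$, then $k-2\beta\le k/2$ and the sum is at most $4\sqrt d$. If $k>4\beta$, the sum is at most $2d\,4^{-\beta J}$. By (A.3), both bounds are at most $Cn\rho_k$. The claim follows from $Q\le(k+1)^\beta$ and $n\rho_k\ge1$.

If $k=0$, then $\mathbf g$ is constant. Only the final diagonal matrix contributes, and its contribution is at most one. ∎

**Lemma 3.** *Fix $z_1,\dots,z_n$ and $u\in\mathbb R^n$. Let $\xi$ have independent coordinates with $\mathbb Ee^{\lambda\xi_i}\le e^{\lambda^2/2}$ for all $\lambda$. Put $t=(2\beta+7)\log n$. With probability at least $1-4e^{-t}$,*
$$\big|(u+\xi)^\top H(u+\xi)-|\xi|^2-u^\top Hu\big|\le\tfrac12u^\top Hu+C(k+1)^\beta n\rho_k .$$

*Proof.* The expression inside the absolute value is $2u^\top H\xi+\xi^\top(H-\mathrm{Id})\xi$. With probability at least $1-2e^{-t}$,
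$$2|u^\top H\xi|\le2\sqrt{2t}\,|Hu|\le\tfrac12u^\top Hu+4t\|H\|_{\rm op}.$$
The Hanson–Wright inequality [RV13] states that, for any fixed matrix $B$,
$$|\xi^\top B\xi-\mathbb E\,\xi^\top B\xi|\le C\big(\|B\|_F\sqrt t+\|B\|_{\rm op}t\big)$$
with probability at least $1-2e^{-t}$. For $B=H-\mathrm{Id}$ the expectation vanishes whatever the variances of the $\xi_i$, because the diagonal is zero. Now apply Lemma 2, (A.3) and $\log n\le n\rho_k$. ∎

*Proof of Theorem 1.* Take $\kappa_0$ large enough that (3.2) implies $\delta\ge64L^2\rho_s$ and $n\delta/32\ge t$. Condition on the screening sample, and assume $\mathcal I^\star\in\mathcal C$. By Lemma 1, this fails with probability at most $1/(2n)$.

Let $\mathbf m=(m(X_i))_{i\le n}$ and $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}$. Put
$$F_{\mathcal I}=\mathbf Y^\top H_{\mathcal I}\mathbf Y-|\boldsymbol\varepsilon|^2,\qquad b_k=\tfrac{\kappa}{3}(k+1)^{3\beta}n\rho_k .$$
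Then $\hat{\mathcal I}$ minimizes $F_{\mathcal I}+3|\mathcal I|b_{|\mathcal I|}$, and $b_k$ is increasing.

**Removing the noise.** Apply Lemma 3 conditionally on $X_1,\dots,X_n$, with $u=\mathbf m$ and $\xi=\boldsymbol\varepsilon$. For $\kappa_0$ large, outside an event of probability $4e^{-t}$ per candidate,
$$F_{\mathcal I}\ge\tfrac12\mathbf m^\top H_{\mathcal I}\mathbf m-b_{|\mathcal I|},\qquad F_{\mathcal I^\star}\le b_s.\tag{A.4}$$
The second inequality also uses the last claim of Lemma 2. The criterion at $\mathcal I^\star$ is thus at most $(3s+1)b_s$.

**Candidates of size $k>s$.** By (A.4) and positive semidefiniteness, the criterion is at least $(3k-1)b_k\ge(3s+2)b_s$. No such candidate is selected.

**Other candidates of size $k\le s$.** Let $\mathcal I\ne\mathcal I^\star$. Write $\mathbf m=u+\eta$, where $u_i=\mathbb E(m(X_i)\mid Z_{i,\mathcal I})$. Given $(Z_{i,\mathcal I})_{i\le n}$, both $u$ and $H_{\mathcal I}$ are fixed. The $\eta_i$ are conditionally independent and centered, and each lies in an interval of length two. By Hoeffding's lemma, Lemma 3 applies with $\xi=\eta$. Outside an event of probability $4e^{-t}$,
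$$\mathbf m^\top H_{\mathcal I}\mathbf m\ge|\eta|^2-b_k .$$
This step uses no smoothness of $u$.

Unconditionally, the $\eta_i^2$ are i.i.d. in $[0,4]$ with mean $\Delta(\mathcal I)\ge\delta$. So $|\eta|^2\ge n\delta/2$ outside an event of probability $e^{-n\delta/32}\le e^{-t}$. By (A.4) and (3.2),
$$F_{\mathcal I}\ge n\delta/4-2b_s\ge\tfrac{15}{4}(s+1)b_s-2b_s>(3s+1)b_s .$$
This candidate is not selected either.

The exceptional events have total probability at most $9|\mathcal C|e^{-t}\le9e^2n^{-7}\le1/(2n)$. Adding the screening error completes the proof. ∎

*Proof of Corollary 1.* Lemma 1 gives $s\le\log n/(3\log\log n)$. For large $n$, therefore, $4\beta+s\le2\log n/(5\log\log n)$, and
$$\rho_s\le\max\{n^{-2\beta/(4\beta+s)},\ \log n/n\}\le(\log n)^{-5\beta}.$$
The right side of (3.2) is then at most $5\kappa(\log n)^{1-2\beta}\le5\kappa/\log n$. This is below $\delta$ for large $n$. ∎

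## Appendix B: Proofs of the Lower Bounds

Constants may now depend on $\beta$ and $L$, and in parts (a) and (b) also on $s$. The constant $c_0\in(0,1]$ is chosen small. We use three observations.

**Checking full separation.** Call $w$ *active* if it has the form $e_j$ or $e_j-e_k$, and $|\langle1_v,w\rangle|=1$ for some $v\in\mathcal I^\star$. Let $\Delta_w$ be the expected conditional variance of $m(X)$ given the projection of $X$ onto $w^\perp$. To prove (3.1), it suffices to show $\Delta_w\ge\delta$ for every active $w$.

To see this, group the leaves according to which nodes of $\mathcal I$ contain them. Any two nodes are nested or disjoint. So $\mathrm{span}\{1_u:u\in\mathcal I\}$ consists of the vectors that are constant on each group and zero on uncovered leaves. If $1_v$ is outside this span, then it is nonzero at an uncovered leaf or nonconstant on a group. Either case gives an active $w$ orthogonal to every $1_u$, and then $\Delta(\mathcal I)\ge\Delta_w$. When bounding $\Delta_w$ from below, we may condition on additional variables.

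**Sums of bumps.** Let $\varphi$ be smooth and compactly supported. Consider $\sum_iy_i\varphi((\cdot-x_i)/r_i)$, where $r_i\le1$, $|y_i|\le c_0r_i^\beta$, and the supports have disjoint interiors. This sum is bounded by $Cc_0$ and has the smoothness of Assumption 2 with constant $Cc_0$.

Indeed, along any line, each summand has derivatives up to order $\max(\ell,1)$ bounded by $Cc_0$, and its $\ell$th derivative is $(\beta-\ell)$-Hölder with constant $Cc_0$. At most two summands contribute at any given pair of points. For the radial bump
$$\varphi_0(u)=\exp\Big(1-\frac1{1-4|u|^2}\Big)1\{|u|<1/2\},$$
the constant $C$ does not depend on the dimension.

**Covering both settings.** In (a) and (b) we construct $W\in[0,1]^p$, and make $m$ a function of $U_v=\langle1_v,W\rangle/p$, $v\in\mathcal I^\star$. Take $X=W/\sqrt p$ in setting (E), so that $U_v=\sqrt{|v|/p}\,Z_v$. Take $X=W/p$ in setting (C), so that $U_v=Z_v$. In both cases, smoothness in $U$ implies the same smoothness in $Z$.

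### B.1 Proof of Theorem 2(a)

**Construction.** Put
$$h=(\sqrt{\log n}/n)^{2/(4\beta+s)},\qquad a=c_0h^\beta,\qquad M=\lfloor1/(8sh)\rfloor,\qquad p=2Ms .$$
The tree has $s$ disjoint nodes $B_1,\dots,B_s$, each with $2M$ leaves. Inside $B_1$ there is a chain $u_1\subset\dots\subset u_M=B_1$, where $u_t$ contains the first $M+t$ leaves. The possible targets are $\mathcal I_t=\{u_t,B_2,\dots,B_s\}$ for $1\le t\le M$.

For $j\in B_b$ let $W_j=(\xi_b+\zeta_j)/2$, where all $\xi_b$ and $\zeta_j$ are independent and uniform on $[0,1]$. The coordinates of $U_{\mathcal I_t}$ are independent, and each has density at most $4s$.

Let $\theta=1/(128s^2)$. Choose a smooth $\varphi:\mathbb R^s\to[0,1]$ that equals one on $[2\theta,1-2\theta]^s$ and vanishes outside $[\theta,1-\theta]^s$. For signs $\omega=(\omega_\nu)_{\nu\in\mathbb Z^s}$ set
$$m_{t,\omega}=a\sum_\nu\omega_\nu\,\varphi(U_{\mathcal I_t}/h-\nu).$$
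Each coordinate of $U_{\mathcal I_t}$ lies within $2\theta h$ of $h\mathbb Z$ with probability at most $32s\theta$. Hence $P(m_{t,\omega}^2=a^2)\ge3/4$.

**Separation.** Let $w$ be active, with $|\langle1_v,w\rangle|=1$ and $v\in\mathcal I_t$. Condition on $\xi$ and on the projection of $X$ onto $w^\perp$. Then $\zeta_j$ is uniform on an interval. Its length is one if $w=e_j$, and $1-|\zeta_j+\zeta_k-1|$ if $w=e_j-e_k$. This length is at least $1/2$ with probability at least $3/4$.

On that event, $U_v$ is conditionally uniform on an interval of length at least $1/(4p)\ge h$. It then falls within $\theta h$ of $h\mathbb Z$, where $m_{t,\omega}=0$, with conditional probability at least $\theta$. By Cauchy–Schwarz, a variable that vanishes with probability at least $\theta$ has variance at least $\theta$ times its second moment. Thus $\Delta_w\ge\theta a^2/2$, which is of the required order.

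**Indistinguishability.** Let $\bar P_t$ be the law of the sample under $m_{t,\omega}$, averaged over independent uniform signs. Let $P_0$ be the law with the same design and $m=0$. The numbers $\pi_\nu=\mathbb E\varphi^2(U_{\mathcal I_t}/h-\nu)$ satisfy $\pi_\nu\le(4sh)^s$ and $\sum_\nu\pi_\nu\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $\cosh x\le e^{x^2/2}$, we obtain
$$\begin{aligned}1+\chi^2(\bar P_t,P_0)&=\mathbb E_{\omega,\omega'}\big(\mathbb E_Xe^{m_{t,\omega}m_{t,\omega'}}\big)^{2n}\\&\le e^{2na^4}\prod_\nu\cosh(2na^2\pi_\nu)\le\exp\big(2na^4+2n^2a^4(4sh)^s\big).\end{aligned}$$
Since $s\le4\beta$, we have $nh^s\ge1$. Also $n^2h^{4\beta+s}=\log n$. Therefore $\mathrm{KL}(\bar P_t,P_0)\le\log(1+\chi^2)\le Cc_0^4\log n$.

By Fano's inequality, the average probability of misidentifying $t$ is at least
$$1-\frac{Cc_0^4\log n+\log2}{\log M}.$$
Since $\log M\asymp\log n$, this exceeds $1/3$ for small $c_0$ and large $n$. ∎

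### B.2 Proof of Theorem 2(b)

Take leaves $0,1,\dots,s$ and the node $u=\{0,1\}$. The children of the root are $u,2,\dots,s$. The two targets are $\mathcal I_0=\{1,2,\dots,s\}$ and $\mathcal I_1=\{u,2,\dots,s\}$. The corresponding aggregation maps on $\mathbb R^{s+1}$ are
$$\pi_0(t)=(t_1,t_2,\dots,t_s),\qquad\pi_1(t)=(t_0+t_1,t_2,\dots,t_s).$$
Set
$$N=\lceil(2n)^{1/s}\rceil^s,\quad h=\tfrac14N^{-1/s},\quad a=c_0h^\beta,\quad K=\lceil\log n\rceil,\quad M_0=4K^2,\quad\tau_0=M_0^{-4/s}.$$
Also put $A=a\tau_0^\beta$ and $D=\lceil s/\beta\rceil-1$. Then $\beta D<s\le\beta(D+1)$ and $A^2\asymp(n\log^8n)^{-2\beta/s}$.

**Step 1: cells and types.** There are $N$ cells, indexed by $x\in4h\{0,\dots,N^{1/s}-1\}^s$, each with probability $1/N$. Each cell is given a *type* $(\mu,f)$, where $\mu$ is a law on $[0,1]^{s+1}$ and $f$ is a function on its support. In cell $x$ we draw $t\sim\mu$ and observe
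$$W=(0,x)+ht,\qquad Y=af(t)+\varepsilon .$$
Write $P^k_{\mu,f}$ for the law of $k$ independent copies of $(t,Y)$. We use two kinds of types.

- The *signal type* $\sigma_i$ has $\mu$ uniform on the cube and $f=f_i:=\tau_0^\beta\,\varphi_0\circ\pi_i$.
- A *neutral type* has $\mu$ uniform on finitely many points $t^1,\dots,t^M$, and $|f|\le\tau^\beta$, where
$$\tau=1\wedge\min_{i\in\{0,1\}}\min_{j\ne l}|\pi_i(t^j-t^l)|>0 .$$

A neutral type is compatible with both targets. For either $i$, on the support of $\mu$,
$$f(t)=\sum_jf(t^j)\,\varphi_0\big(\pi_i(t-t^j)/\tau\big).$$
Suppose every cell is neutral or of type $\sigma_i$. Then $m$ is a sum of disjoint bumps in $\pi_i(W)=(s+1)U_{\mathcal I_i}$, because the bumps of cell $x$ lie in $x+h[-1/2,5/2]^s$. For small $c_0$, Assumptions 1 and 2 hold with target $\mathcal I_i$.

The next two steps approximate each signal type by a signed mixture of neutral types.

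**Step 2: extrapolating in the number of atoms.** There are coefficients $c_M$, for integers $M_0\le M\le M_0^2$, such that
$$\sum_M|c_M|\le2,\qquad\sum_Mc_Mq(1/M)=q(0)\quad\text{for all polynomials }q\text{ of degree at most }K.\tag{B.1}$$
Indeed, every point of $[0,1/M_0]$ is within $M_0^{-2}$ of one of the points $1/M$. Markov's polynomial inequality on this interval states that $\|q'\|_\infty\le2K^2M_0\|q\|_\infty$. Hence
$$\|q\|_\infty\le\max_M|q(1/M)|+\tfrac12\|q\|_\infty .$$
So $|q(0)|\le2\max_M|q(1/M)|$, and the Hahn–Banach theorem gives (B.1).

Let $\mu_M$ be the empirical law of $M$ independent uniform points in the cube. The ties among $k$ draws from $\mu_M$ define a partition of $\{1,\dots,k\}$. A given partition with $b$ blocks has probability $M^{-(k-b)}\prod_{j=1}^{b-1}(1-j/M)$. Given the partition, the law of the draws does not depend on $M$.

Thus $\mathbb EP^k_{\mu_M,f_i}$ is a polynomial in $1/M$ of degree less than $k$. Its value at zero corresponds to having no ties, and equals $P^k_{\sigma_i}$. By (B.1),
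$$P^k_{\sigma_i}=\sum_Mc_M\,\mathbb EP^k_{\mu_M,f_i}\qquad(1\le k\le K).\tag{B.2}$$

**Step 3: extrapolating in the amplitude.** Fix the atoms of $\mu_M$ and put $r=1\wedge(\tau/\tau_0)^\beta$, which is positive almost surely. For $\theta_l=rl/D$, $0\le l\le D$, the type $(\mu_M,\theta_lf_i)$ is neutral. Let $\lambda_l$ be the Lagrange weights with $\sum_l\lambda_lq(\theta_l)=q(1)$ for all polynomials of degree at most $D$. They satisfy $\sum_l\lambda_l=1$ and $|\lambda_l|\le(D/r)^D$.

The $(D+1)$th derivative in $\theta$ of the density of $N(\theta y,\mathrm{Id}_k)$ has $L^1$ norm $C|y|^{D+1}$. Here $y$ is the vector of values of $af_i$ at the $k$ draws, so $|y|\le\sqrt kA$. Expand in $\theta$ about zero to order $D$. The Lagrange weights reproduce the polynomial part, and so, in the total variation norm $\|\cdot\|_1$,
$$\Big\|P^k_{\mu_M,f_i}-\sum_l\lambda_lP^k_{\mu_M,\theta_lf_i}\Big\|_1\le C(\sqrt kA)^{D+1}\Big(1+r^{D+1}\sum_l|\lambda_l|\Big)\le C(\sqrt kA)^{D+1}.\tag{B.3}$$

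Each $\pi_i(t^j-t^l)$ has density at most one, so $P(\tau\le y)\le CM^2y^s$ for $y<1$. Since $M^2\tau_0^s\le1$, it follows that $P(r^{-D}>y)\le Cy^{-s/(\beta D)}$ for $y\ge1$. As $s>\beta D$, we get $\mathbb Er^{-D}\le C$.

Write $[\sigma]$ for the point mass at a type $\sigma$, and define
$$\nu_i=\sum_Mc_M\,\mathbb E\sum_l\lambda_l\,[(\mu_M,\theta_lf_i)].$$
This signed measure on neutral types has total mass one and total variation at most $C$. By (B.2) and (B.3),
$$\Big\|P^k_{\sigma_i}-\int P^k_\sigma\,\nu_i(d\sigma)\Big\|_1\le C(\sqrt kA)^{D+1}\qquad(k\le K).\tag{B.4}$$

**Step 4: two priors.** Let $\nu_i=\nu_i^+-\nu_i^-$ be the Jordan decomposition, and put
$$\Gamma_0=\frac{[\sigma_0]+\nu_0^-+\nu_1^+}{z},\qquad\Gamma_1=\frac{[\sigma_1]+\nu_1^-+\nu_0^+}{z}.$$
Both $\nu_i$ have total mass one, so the two numerators have a common mass $z\in[1,C]$. Moreover,
$$z(\Gamma_0-\Gamma_1)=([\sigma_0]-\nu_0)-([\sigma_1]-\nu_1).$$
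Under hypothesis $i$, draw the types of the cells independently from $\Gamma_i$.

The cell labels of the observations have the same law under both hypotheses. Given the labels, the data in different cells are independent. Each cell count is binomial with mean $2n/N\le1$. It therefore has bounded moments, and exceeds $K$ with probability at most $1/(K+1)!$. By (B.4), the total variation distance between the two laws of the sample is at most
$$\frac{N}{(K+1)!}+CNA^{D+1}\le\frac{N}{(K+1)!}+CN(h\tau_0)^s\longrightarrow0 .$$

**Step 5: separation.** With probability tending to one, at least a fraction $1/(2z)$ of the cells have the signal type. Let $w$ be active for $\mathcal I_i$, so that $\pi_i(w)\ne0$. On $0<|y|<1/2$, the gradient of $\varphi_0$ at $y$ is a nonzero multiple of $y$. It cannot be orthogonal to $\pi_i(w)$ on an open set. Hence $\varphi_0\circ\pi_i$ is not constant along $w$ in the cube, and its expected conditional variance along $w$ is a positive constant.

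There are finitely many active directions. Conditioning also on the cell gives $\Delta_w\ge cA^2$ for all of them.

Thus prior $i$ gives probability $1-o(1)$ to members of $\mathcal P(cA^2)$ with target $\mathcal I_i$. Conditioning the priors on these events changes the laws of the sample by $o(1)$ in total variation. The two average error probabilities of any estimator then sum to at least $1-o(1)$. ∎

### B.3 Proof of Theorem 2(c)

**Construction.** Let $s$ be the smallest power of two exceeding $7\beta\log n/\log\log n$, and put $h=s^{-1/(2\beta)}$. Take leaves $0,\dots,s$ directly under the root. The two targets are $\mathcal I_0=\{1,\dots,s\}$ and $\mathcal I_1=\{0,\dots,s\}$. Write $x'=(x_1,\dots,x_s)$.

Let $\mathcal Z$ be a maximal $h$-separated subset of the ball in $\mathbb R^s$ with center $-\frac34e_1$ and radius $\frac18$. A volume comparison gives $|\mathcal Z|\ge(8h)^{-s}\ge n^3$ for large $n$. The design is an equal mixture of two parts, both inside the unit ball:

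- $X=(e_j+e_k)/4$, with $j,k$ independent and uniform on $\{*,0,1,\dots,s\}$, where $e_*=0$;
- $X'$ uniform on $\mathcal Z$, and $X_0$ independent and uniform on $\{0,1/4\}$.

Let $(G_{jk})$ be the symmetric Sylvester–Hadamard matrix of order $s$. Any two of its rows differ in $s/2$ places. Under hypothesis $i\in\{0,1\}$, draw independent uniform signs $\omega_z$ and set
$$m(x)=c_0\sum_{1\le j\le k\le s}G_{jk}\,\varphi_0(4x'-e_j-e_k)+c_0h^\beta(1-8x_0)^i\sum_{z\in\mathcal Z}\omega_z\,\varphi_0\Big(\frac{x'-z}{h}\Big).$$
The bumps are disjoint. On the unit ball, the affine factor changes the smoothness constant by a factor depending only on $\beta$. So Assumptions 1 and 2 hold with target $\mathcal I_i$, for a constant $c_0$ that does not depend on $s$.

**Separation.** Up to sign, every active direction other than $e_0$ is $w=e_j-e_k$, with $1\le j\le s$ and $k\in\{*,0,\dots,s\}\setminus\{j\}$. Consider the disjoint pairs of atoms
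$$\{(e_j+e_l)/4,\ (e_k+e_l)/4\},\qquad l\in\{1,\dots,s\}\setminus\{j,k\}.$$
The two atoms of a pair differ by $w/4$, and each has mass at least $1/(2(s+2)^2)$. For at least $s/2-2$ pairs, the values of $m$ differ by at least $c_0$. Hence $\Delta_w\ge c/s$.

The direction $e_0$ is active only for $\mathcal I_1$. In that case the second part of the design gives $\Delta_{e_0}\ge c_0^2h^{2\beta}/2=c_0^2/(2s)$. Full separation therefore holds with $\delta\asymp1/s\asymp\log\log n/\log n$.

**Indistinguishability.** The design is the same under both hypotheses. With probability at least $1-2n^2/|\mathcal Z|\ge1-2/n$, no point of $\mathcal Z$ is drawn twice. Given such a design, the observed factors $\omega_z(1-8x_0)^i$ are independent uniform signs for either value of $i$. The two laws of the sample are thus within $2/n$ in total variation distance. The two average error probabilities of any estimator sum to at least $1-2/n$. ∎
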